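# Majorization Minimization with Dynamically Expanded Domains: The Optimal Number of Matrix–Vector Products for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonconvex objectives are sums of known scalar losses of linear measurements. For unconstrained problems of this kind, we determine up to universal constants how many products with the data matrix a deterministic algorithm needs to reach gradient norm $\epsilon$. The guarantee for $T$ steps of gradient descent depends on the largest eigenvalue of a quadratic majorizer. We give a monotone majorization-minimization method that replaces this eigenvalue by the *harmonic mean of the $T$ largest eigenvalues*, and we prove that the resulting complexity is optimal *for every spectrum*. For bounded features, $O(1/\epsilon)$ products suffice without convexity or a Lipschitz Hessian, whereas first-order black-box theory gives $\epsilon^{-2}$, or $\epsilon^{-5/3}$ under higher-order smoothness. The matching lower bound already holds for the sigmoid-loss support vector machine. We also treat parallel products, second-order stationarity, arbitrary smooth penalties and convex constraints.

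## 1 Introduction

The problem studied here is

$$\min_{\theta\in\Omega_F}\mathcal C(\theta),\tag{1}$$

where $\Omega_F\subseteq\mathbb R^p$ is closed and convex and

$$\mathcal C(\theta)=\sum_{m=1}^M f_m(\theta^Tx_m)+R(\theta).\tag{2}$$

The losses $f_m$ and the penalty $R$ are twice continuously differentiable, possibly nonconvex, and known in closed form. Let $X\in\mathbb R^{p\times M}$ have columns $x_m$. On large problems the expensive operations are the **products** $X^T\theta$ and $Xw$. In tomography these are the forward and back projections, and they are often the only access to $X$.

Kaganovsky et al. (2016) proposed a *majorization-minimization* (**MM**) method for (1) that uses the closed form of the $f_m$ to build surrogates on dynamically restricted domains. They sought a monotone, parallel method that needs no learning rate and is not slowed by the largest curvature in the problem. They observed a speed-up, but their analysis is asymptotic. It leaves open how much the structure (2) can save.

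General theory does not answer this question. With a Lipschitz gradient, reaching $\|\nabla\mathcal C\|\le\epsilon$ takes $\Theta(\epsilon^{-2})$ gradient evaluations (Carmon et al., 2020). Lipschitz second or third derivatives lower the exponent to $7/4$ or $5/3$ (Carmon et al., 2017), and both exponents are optimal (Zhou, 2026; Zhang et al., 2026). Even access to all derivatives up to order $j$ gives only $\epsilon^{-(j+1)/j}$ (Birgin et al., 2017; Carmon et al., 2020). Under constraints, an $\epsilon^{-2}$ barrier survives higher-order smoothness (arXiv:2612.32206). Liu et al. (2023) and Doikov et al. (2024) exploit a decaying Hessian spectrum, but their general nonconvex bounds assume a Lipschitz Hessian and do not go below $\epsilon^{-3/2}$.

The closest algorithms are subspace methods that store earlier products (Narkiss and Zibulevsky, 2005; Chouzenoux et al., 2011), in particular the generalized Krylov MM method of Huang et al. (2017). Dependence on the whole spectrum is classical for conjugate gradients on convex quadratics (Winther, 1980). The product model has been studied for linear equations (Nemirovsky, 1992) and matrix games (Kornowski and Shamir, 2025; Karmarkar et al., 2025).

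Our results are the following.

- **A harmonic mean law.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a quadratic majorizer of $\mathcal C$, and let $\Delta$ bound the initial gap. Without constraints, our method stops after $4T+2$ products, where $\sum_{i\le T}\lambda_i^{-1}\le8\Delta/\epsilon^2$.
- **Optimality for every spectrum.** No deterministic algorithm improves on this by more than universal constants. This includes algorithms that know the losses, compute without limit, and request many products in parallel.
- **The sigmoid-loss SVM.** With bounded features and penalty weight of order $\epsilon$, its deterministic complexity is $\Theta(1/\epsilon)$.
- **Parallelism and saddle points.** For unpenalized problems with bounded features and smooth losses, a random initial domain gives an approximate second-order stationary point in $O(1+1/(\epsilon\sqrt B))$ rounds of $B$ products.
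- **Penalties and constraints.** For bounded features, $O(\epsilon^{-4/3})$ products suffice for any $\Omega_F$, with no dependence on the curvature of $R$. For least-squares losses, $O(1/\epsilon)$ suffice.

## 2 Majorization Minimization with Dynamically Expanded Domains

### 2.1 Overview of the Setting

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Until Sec. 4.2 we take $\Omega_F=\mathbb R^p$. We are given $L_m>0$, $\rho\ge0$ and a starting point $\theta^{(0)}$ such that

$$f_m''\le L_m,\qquad \nabla^2R\preceq\rho I,\qquad \mathcal C(\theta^{(0)})-\inf_{\Omega_F}\mathcal C\le\Delta<\infty .$$

No lower bound on curvature is assumed. Define

$$H=\sum_mL_mx_mx_m^T+\rho I,\qquad \tau=\sum_mL_m\|x_m\|^2 .$$

The eigenvalues of $H$ are $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, and $H^+$ is its pseudoinverse. By Taylor's theorem,

$$\mathcal C(\theta+e)\le\mathcal C(\theta)+\nabla\mathcal C(\theta)^Te+\tfrac12e^THe .\tag{3}$$

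Since $\mathcal C$ is bounded below, (3) forces every gradient to lie in $\operatorname{range}(H)$.

**Definition** A **product algorithm** knows everything about the problem except $X$. In each **round** it submits at most $B$ vectors, each in $\mathbb R^p$ or $\mathbb R^M$, and receives their products with $X^T$ or $X$. Its other computations and its final output are unrestricted.

**Remark** Shrinking the majorization intervals cannot by itself improve the worst-case number of iterations. Take $p=1$, $x_1=x_2=1$, $R=0$ and $\epsilon\le1/4$. Let $f_1(z)=\varphi(z)+z^2/2$ and $f_2(z)=-z^2/2$. Here $\varphi\ge0$ is smooth, convex and nonincreasing, with $\varphi(0)\le1$, $\varphi''\le1$, and $\varphi'=-2\epsilon$ on $(-\infty,1/(4\epsilon)]$. On every domain, the surrogate of Kaganovsky et al. (2016) at $\hat\theta$ equals $\varphi(\theta)+(\theta-\hat\theta)^2/2$. A step that does not increase it has length at most $4\epsilon$, so at least $1/(16\epsilon^2)$ iterations are needed from $\theta=0$.

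### 2.2 Majorization on a Subspace

We restrict the surrogate (3) to a domain $\theta^{(0)}+U$, where $U\subseteq\operatorname{range}(H)$ is a subspace. Let the columns of $W$ be a basis of $U$ with $W^THW=I$. We store $X^TW$ and the current margins $X^T\theta$. Then

$$W^T\nabla\mathcal C(\theta)=(X^TW)^T\big(f_m'(\theta^Tx_m)\big)_{m}+W^T\nabla R(\theta)$$

requires no product. The minimizer of the restricted surrogate is $e=-WW^T\nabla\mathcal C(\theta)$, and it lowers $\mathcal C$ by at least $\frac12\|W^T\nabla\mathcal C(\theta)\|^2$. The new margins also follow from the stored ones.

Products are therefore needed only to test for stationarity and to expand the domain. Algorithm 2.1 adds two directions at each expansion. The first is the gradient $g$. The second, $h$, records the curvature that remains along $g$ after the best correction within $U$. The input $\Lambda$ is any upper bound on $\lambda_1(H)$, such as $\tau+\rho$. Unless stated otherwise, $U=\{0\}$ initially.

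```
Algorithm 2.1: MM-DED(ε, Λ)
  θ ← θ⁽⁰⁾; compute Xᵀθ                      (one product)
  loop
     while ‖Wᵀ∇C(θ)‖² > ε²/(4Λ)
         θ ← θ − W Wᵀ∇C(θ)                   (inner step, no product)
     g ← ∇C(θ)                               (one product)
     if ‖g‖ ≤ ε then return θ
     d ← g − W WᵀH g                         (one product, Xᵀg)
     h ← H d                                 (one product)
     U ← U +�span{g, h}; extend W and XᵀW    (one product, Xᵀh)
```

The next lemma is the main step of the analysis. Each expansion either makes a large decrease available or exposes a new direction of large curvature, orthogonal to all earlier ones.

**Lemma 2.1** *At each expansion, $s:=d^THd$ is positive, and $h$ is nonzero and orthogonal to the old subspace $U$. At least one inner step follows, and the first such step lowers $\mathcal C$ by at least*

$$\frac{\|g\|^4}{8s}\ \ge\ \frac{\|g\|^2}{8}\cdot\frac{h^TH^+h}{\|h\|^2}.\tag{4}$$

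*(Proof in the supplementary material.)*

After that first step, any other descent method may also be run inside the domain, including local convex majorization. The analysis needs only that the final inner test is performed.

### 2.3 Jensen-Type Decomposition for Parallel Blocks

Split $\theta$ into $K$ blocks and choose weights $r_m^k>0$ with $\sum_kr_m^k=1$. The inequality of De Pierro (1995) gives $H\preceq D$, where $D$ is block diagonal with blocks

$$D_k=\sum_mL_m\,x_m^k(x_m^k)^T/r_m^k+\rho I .$$

If $D\succ0$ has been formed, Algorithm 2.1 can be run in the variables $D^{1/2}\theta$ with $\Lambda=1$. Each of the two new directions is then obtained by $K$ independent block solves, and the stopping test becomes $g^TD^{-1}g\le\epsilon^2$. The bound (5) below applies with the eigenvalues $\mu_i\le1$ of $D^{-1}H$. In that bound, the $i$th expansion counts, up to a constant, as $1/\mu_i$ ordinary parallel MM steps.

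## 3 Convergence Analysis

We use one classical result.

**Theorem 3.1 (Fan, 1949)** *Let $S$ be a symmetric operator on a finite-dimensional Euclidean space, and let $e_1,\dots,e_T$ be orthonormal. Then $\sum_te_t^TSe_t$ is at least the sum of the $T$ smallest eigenvalues of $S$.*

The vectors $h$ are mutually orthogonal, so this theorem bounds the sum of the decreases (4).

**Theorem 3.2 (Harmonic mean law)** *Algorithm 2.1 never increases $\mathcal C$. It returns a point with $\|\nabla\mathcal C\|\le\epsilon$ after $T$ expansions and $4T+2$ products, where $T\le\operatorname{rank}H$ and*

$$\sum_{i=1}^T\frac1{\lambda_i(H)}\le\frac{8\Delta}{\epsilon^2}.\tag{5}$$

*In particular,*

$$T\le\frac{\sqrt{8\tau\Delta}}{\epsilon}+\frac{8\rho\Delta}{\epsilon^2}.\tag{6}$$

*There are at most $8\Lambda\Delta/\epsilon^2$ inner steps. Each uses $O((M+p)T)$ arithmetic operations and one evaluation of $\nabla R$ and of every $f_m'$. (Proof in the supplementary material.)*

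The algorithm does not need to know $\Delta$ or the spectrum, and a loose $\Lambda$ does not affect (5).

The usual lower bounds hide the objective from the algorithm. Here the losses are public, and the algorithm may back-project any vector. We therefore hide a chain of variables from both sides of $X$. The chain is in the spirit of Carmon et al. (2021), but is built from sigmoids and a quadratic penalty.

**Lemma 3.3** *For $J\ge2$ and $u\in\mathbb R^J$, let*

$$G(u)=\tfrac12\|u\|^2-\tanh u_1-\sum_{i=1}^{J-1}\psi(u_i+u_{i+1}),\qquad \psi(z)=\tanh z-\tfrac1{10}\tanh10z .$$

*If $u_{J-1}=u_J=0$, then $\max_i|\partial_iG(u)|>1/200$. (Proof in the supplementary material.)*

The sigmoid-loss SVM with labels $y_m=\pm1$ is

$$\mathcal C(\theta)=\frac1M\sum_m\big(1-\tanh(y_m\theta^Tx_m)\big)+\frac\rho2\|\theta\|^2,\qquad\|x_m\|\le1.\tag{7}$$

Given a positive nonincreasing sequence $\lambda=(\lambda_1,\lambda_2,\dots)$, let $\mathcal P(\lambda,\Delta)$ be the class of problems from Sec. 2.1, of any size, with $R=0$, $\rho=0$, $\theta^{(0)}=0$ and $\lambda_i(H)\le\lambda_i$ for all $i$.

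**Theorem 3.4 (Lower bounds)** *Fix integers $T\ge0$ and $B\ge1$, and put $J=T+2$. Consider a deterministic product algorithm that uses at most $T$ rounds, and let $\hat\theta$ be its output.*

*(a) There is a problem of the form (7), with $0<\rho\le1/(225J)$, on which $\|\nabla\mathcal C(\hat\theta)\|>1/(6600J)$.*

*(b) For every $\lambda$ and $\Delta>0$, there is a problem in $\mathcal P(\lambda,\Delta)$ with analytic losses on which $\|\nabla\mathcal C(\hat\theta)\|^2\ge10^{-8}\Delta\lambda_J/J$.*

*In both cases $p=O(BJ)$ and $M=O(BJ^3)$. (Proof in the supplementary material.)*

Together, these bounds give the main result.

**Theorem 3.5 (Complexity for every spectrum)** *Define*

$$N=\max\Big\{n\ge0:\ \sum_{i=1}^n\frac1{\lambda_i}\le\frac{\Delta}{\epsilon^2}\Big\}.$$

*On $\mathcal P(\lambda,\Delta)$, Algorithm 2.1 reaches $\|\nabla\mathcal C\|\le\epsilon$ with at most $32N+30$ products. For any fixed $B$, every deterministic product algorithm with this guarantee needs at least $10^{-9}N-2$ rounds in the worst case. (Proof in the supplementary material.)*

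## 4 Random Domains, Penalties and Constraints

### 4.1 Choosing the Initial Domain

By Theorem 3.5, parallel products do not help a deterministic algorithm in the worst case. They do help if the initial domain is random. Consider

$$\mathcal C(\theta)=\frac1M\sum_m\ell_m(\theta^Tx_m)+\frac\rho2\|\theta\|^2,\qquad \|x_m\|\le1,\quad|\ell_m''|\le1,\quad|\ell_m'''|\le2,\tag{8}$$

with $L_m=1/M$ and $\Delta=1$. This includes (7), started at zero.

Set $k=\lceil\sqrt B/\epsilon\rceil+1$. Start Algorithm 2.1 from $U_0=\operatorname{range}(XZ)$, where $Z$ is an $M\times2k$ standard Gaussian matrix. Before leaving the inner loop, look for a unit vector $e\in U$ with $e^T\nabla^2\mathcal C(\theta)e<-\sqrt\epsilon$. If one exists, choose its sign so that $e^T\nabla\mathcal C(\theta)\le0$, move to $\theta+\sqrt\epsilon\,e$, and resume the inner loop. This check uses only stored products.

**Theorem 4.1** *With probability at least $9/10$, this method uses*

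$$O\Big(1+\frac1{\epsilon\sqrt B}+\frac\rho{\epsilon^2}\Big)$$

*rounds on (8) and returns a point with $\|\nabla\mathcal C\|\le\epsilon$ and $\nabla^2\mathcal C\succeq-211\sqrt\epsilon\,I$. (Proof in the supplementary material.)*

### 4.2 Arbitrary Penalties and Feasible Sets

We now return to a general $\Omega_F$, with $\theta^{(0)}\in\Omega_F$. Assume that the $f_m$ and $R$ are bounded below and that $|f_m''|\le L_m$. No bound on $\nabla^2R$ is imposed. Stationarity is measured by

$$\operatorname{res}(\theta)=\operatorname{dist}\big(-\nabla\mathcal C(\theta),\,\mathcal N(\theta)\big),$$

where $\mathcal N(\theta)$ is the normal cone of $\Omega_F$. In this section $\tau$ and $\Delta$ are known positive upper bounds.

Write $\mathcal C(\theta)=f(A\theta)+R(\theta)$ with $A=\operatorname{Diag}(\sqrt{L_m})X^T$. Then $\nabla f$ is $1$-Lipschitz and $\|A\|\le\|A\|_F\le a:=\sqrt\tau$. We keep orthogonal projectors $P$ on $\mathbb R^p$ and $Q$ on $\mathbb R^M$, both initially zero, and store $AP$ and $QA$. Put

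$$E=(I-Q)A(I-P),\qquad \hat A=A-E=QA+(I-Q)AP,$$

so that $\hat A$ is known. Algorithm 4.1 minimizes a surrogate built from $\hat A$ and accepts the step only if $E$ is small in the relevant directions. Charging rejected steps to $\|E\|_F^2$ is an idea of Karmarkar et al. (2025).

```
Algorithm 4.1: CONSTRAINED MM(s, μ, r)
  loop
     z ← Aθ; y ← ∇f(z); add y to range(Q)
     S(d) := f(z + Âd) + μ‖d‖² + R(θ + d)
     find d with θ + d ∈ Ω_F, S(d) ≤ S(0),
                 dist(−∇S(d), N(θ + d)) ≤ ε/2        (no product)
     w ← ∇f(z + Âd) − y
     if ‖Ed‖ > s‖d‖ then add d to range(P)
     else if ‖Eᵀw‖ > s‖w‖ then add w to range(Q)
     else θ ← θ + d; if ‖d‖ ≤ r then return θ
```

The function $S$ is coercive, so a suitable $d$ exists and can be found by projected gradient descent with backtracking. For least squares, $f(z)=\frac12\|z-b\|^2$, we replace the two rejection tests by a single one: if $\|E^TEd\|>s^2\|d\|$, add $Ed$ to $\operatorname{range}(Q)$.

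**Theorem 4.2** *With the parameters given in the proof, Algorithm 4.1 never increases $\mathcal C$ and returns a feasible point with $\operatorname{res}(\theta)\le\epsilon$ after*

$$O\big(1+(\tau\Delta)^{2/3}\epsilon^{-4/3}\big)$$

*products. The least-squares variant needs $O(1+\sqrt{\tau\Delta}/\epsilon)$ products. (Proof in the supplementary material.)*

## 5 Examples

Table 1 evaluates Theorem 3.5 for several spectra.

**Table 1:** Deterministic product complexity as $\epsilon\to0$, with $\Delta=1$.

| Spectrum | Gradient descent bound | Optimal complexity |
|---|---|---|
| $\lambda_i=1$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $\lambda_i=i^{-\beta}$, $\beta>0$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2/(1+\beta)})$ |
| $\lambda_i=2^{-i}$ | $O(\epsilon^{-2})$ | $\Theta(\log(1/\epsilon))$ |

Inequality (5) also gives $T\le k+8\lambda_{k+1}(H)\Delta/\epsilon^2$ for every $k<p$. Thus $k$ outlying eigenvalues, such as those caused by a few badly scaled features, add only $k$ expansions to the bound, however large they are.

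The first application in Kaganovsky et al. (2016) is the sigmoid-loss SVM. For (7) we may take $L_m=1/M$, $\tau\le1$ and $\Delta=1$. Over the problems with $\rho\le60\epsilon$, inequality (6) gives $O(1/\epsilon)$ products. Theorem 3.4(a) with $J=\lfloor1/(6600\epsilon)\rfloor$ gives the matching $\Omega(1/\epsilon)$.

Their second application is logistic regression with the penalty $\gamma\sum_j\log(\theta_j^2+\delta)$. Take the averaged loss, $\|x_m\|\le1$ and $\theta^{(0)}=0$, so that $\tau\le1/4$ and $\Delta\le\log2$. Theorem 4.2 gives $O(\epsilon^{-4/3})$ products uniformly in $\gamma,\delta>0$, although the curvature of this penalty reaches $2\gamma/\delta$.

These results count products in exact arithmetic. When individual samples are cheap to read, stochastic methods can use less total work. We do not determine whether a randomized algorithm can beat $1/\epsilon$ with $B=1$, or whether the exponent $4/3$ is optimal.

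# Supplementary Material

## A Proof of Lemma 2.1

The operator $WW^TH$ is the projection onto $U$ in the inner product defined by $H$. Hence $d$ minimizes $e^THe$ over $e\in g+U$, and

$$W^Th=0,\qquad g^THg=\|W^THg\|^2+s.\tag{9}$$

In particular $h\perp U$. Both terms on the right of the second identity are at most $\Lambda\|g\|^2$.

At an expansion, $\|W^Tg\|\le\epsilon/(2\sqrt\Lambda)$ and $\|g\|>\epsilon$. Therefore

$$g^Td=\|g\|^2-(W^Tg)^T(W^THg)\ge\|g\|^2-\tfrac\epsilon2\|g\|\ge\tfrac12\|g\|^2 .$$

So $d$ is a nonzero vector in $\operatorname{range}(H)$, which gives $s>0$ and $h\ne0$.

The expanded subspace contains $d$. Minimizing the surrogate along $d$ lowers it by

$$\frac{(g^Td)^2}{2s}\ge\frac{\|g\|^4}{8s}\ge\frac{\|g\|^2}{8\Lambda}>\frac{\epsilon^2}{8\Lambda}.$$

The decrease over the whole expanded subspace is at least as large, and it equals $\frac12\|W^Tg\|^2$ for the new basis $W$. The inner test therefore triggers a step. By (3), that step lowers $\mathcal C$ by at least $\|g\|^4/(8s)$.

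Finally, $g-d\in U$ and $h\perp U$, so $s=d^Th=g^Th\le\|g\|\|h\|$. Since $h^TH^+h=s$,

$$\frac{h^TH^+h}{\|h\|^2}=\frac{s}{\|h\|^2}\le\frac{\|g\|^2}{s}.$$

This proves (4). ∎

## B Proof of Theorem 3.2

Every inner step lowers $\mathcal C$ by more than $\epsilon^2/(8\Lambda)$. This proves monotonicity and the bound on the number of inner steps.

Let $h_t$ be the vector $h$ at expansion $t$. It belongs to all later subspaces. By Lemma 2.1, the vectors $e_t=h_t/\|h_t\|$ are thus orthonormal in $\operatorname{range}(H)$. Hence the algorithm stops, with $T\le\operatorname{rank}H$.

Sum (4) over the expansions and apply Theorem 3.1 to $H^+$ on $\operatorname{range}(H)$. This gives

$$\Delta\ \ge\ \frac{\epsilon^2}8\sum_{t=1}^Te_t^TH^+e_t\ \ge\ \frac{\epsilon^2}8\sum_{i=1}^T\frac1{\lambda_i(H)},$$

which is (5). By Cauchy–Schwarz,

$$T^2\le\Big(\sum_{i\le T}\lambda_i(H)\Big)\Big(\sum_{i\le T}\frac1{\lambda_i(H)}\Big)\le(\tau+\rho T)\frac{8\Delta}{\epsilon^2},$$

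and solving this quadratic inequality gives (6).

It remains to count products. Computing $g$ takes one. Given $X^Tg$, both $W^THg$ and $X^Td$ follow from stored vectors. Then $h=X\operatorname{Diag}(L_m)X^Td+\rho d$ and $X^Th$ take one each. The basis is extended by Gram–Schmidt on stored vectors. Adding the initial margins and the final gradient gives $4T+2$. The cost of an inner step follows from $\dim U\le2T$. ∎

## C Proof of Lemma 3.3

We have $\psi'(z)=\tanh^210z-\tanh^2z\in[0,1]$. Moreover,

$$\psi'(z)>0.2\qquad\text{for }0.09\le z\le1.31.\tag{10}$$

Indeed, on $[0.09,0.5]$ it is at least $\tanh^20.9-\tanh^20.5>0.51-0.22$. On $[0.5,1.31]$ it is at least $\tanh^25-\tanh^21.31>0.99-0.75$.

Set $\omega_0=\operatorname{sech}^2u_1$, $\omega_i=\psi'(u_i+u_{i+1})$ for $1\le i<J$, and $\omega_J=0$. All these numbers lie in $[0,1]$, and

$$\partial_iG(u)=u_i-\omega_{i-1}-\omega_i .$$

Suppose that $|\partial_iG(u)|\le0.005$ for every $i$. Some $\omega_j$ is then at least $0.1$: otherwise $|u_1|\le0.205$, which would force $\omega_0>0.9$. Let $j$ be the largest such index. The hypothesis gives $\omega_{J-1}=0$, so $j\le J-2$.

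The sum $u_{j+1}+u_{j+2}$ is within $0.01$ of $\omega_j+2\omega_{j+1}+\omega_{j+2}$, which lies in $[0.1,1.3]$. By (10), $\omega_{j+1}>0.2$. This contradicts the choice of $j$. ∎

## D Proof of Theorem 3.4

The adversary uses orthogonality as in Nemirovsky (1992), together with a vertex-rounding argument of the kind used by Beck and Fiala (1981).

**The instance for (a).** Put

$$q=BT+1,\quad n=1320qJ,\quad p=q+J,\quad M=(11J-1)n,\quad \kappa=\frac{10n}M,\quad\rho=\frac\kappa{225}.$$

Then $10/(11J)\le\kappa\le1/J$. All labels are $+1$. The samples are divided into groups $0,\dots,J-1$.

- Group $0$ has $10n$ samples, all equal to $v_1/15$.
- For $1\le i<J$, group $i$ has $11n$ samples $\alpha_{i,l}(v_i+v_{i+1})/15$, where $\alpha_i\in[-10,1]^{11n}$.

The vectors $v_1,\dots,v_J$ will be orthonormal, so every sample has norm at most $10\sqrt2/15<1$. Only the $v_i$ and $\alpha_i$ are hidden from the algorithm.

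**The adversary.** Treat the output $\hat\theta$ as a query in $\mathbb R^p$ made in round $T+1$. There are no queries in round $T+2$. For $t=1,\dots,J$, after seeing the queries of round $t$, make two choices.

1. Choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to all queries in $\mathbb R^p$ so far. There are at most $J-1+q<p$ conditions.
2. If $t<J$, choose $\alpha_t$ to be a vertex of the following polytope. It consists of the vectors in $[-10,1]^{11n}$ that sum to zero and are orthogonal to the group-$t$ part of every query in $\mathbb R^M$ so far. The polytope contains $0$, so it has a vertex.

Consider a query from round $t$ and a group $i\ge t$. If the query is in $\mathbb R^p$, all margins in group $i$ vanish, because $v_i$ and $v_{i+1}$ are orthogonal to it. If the query is in $\mathbb R^M$, group $i$ contributes zero, because $\alpha_i$ is orthogonal to its group-$i$ part.

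The answers in round $t$ thus depend only on $v_1,\dots,v_t$ and $\alpha_1,\dots,\alpha_{t-1}$, which have been chosen. They agree with the answers for the final matrix $X$. Also $v_{J-1}^T\hat\theta=v_J^T\hat\theta=0$.

**Rounding.** The polytope for $\alpha_i$ has at most $q$ equations. Hence the number $n_0$ of entries of $\alpha_i$ strictly between $-10$ and $1$ is at most $q$. Let $\zeta\in[-10n_0,n_0]$ be their sum, and let $n_+$ and $n_-$ count the entries equal to $1$ and $-10$. From

$$n_++n_-+n_0=11n,\qquad n_+-10n_-+\zeta=0,$$

we obtain $n-n_0\le n_-\le n$ and $n_+\le10n$. By changing only the $n_0$ intermediate entries, we can therefore obtain exactly $10n$ entries equal to $1$ and $n$ entries equal to $-10$.

Make this change in every group, and call the resulting objective $\mathcal C^\circ$. With $u_i=v_i^T\theta/15$,

$$\mathcal C^\circ(\theta)=1-\kappa\Big(\tanh u_1+\sum_{i<J}\psi(u_i+u_{i+1})\Big)+\frac\rho2\|\theta\|^2,$$

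and so $v_i^T\nabla\mathcal C^\circ(\theta)=\frac\kappa{15}\partial_iG(u)$. By Lemma 3.3, some $i$ satisfies

$$|v_i^T\nabla\mathcal C^\circ(\hat\theta)|>\frac\kappa{3000}\ge\frac1{3300J}.$$

At most $qJ$ samples were changed, and each changes the gradient by at most $2/M$ in norm. Since $M\ge10nJ$, the total change is at most $q/(5n)=1/(6600J)$. Hence

$$|v_i^T\nabla\mathcal C(\hat\theta)|>\frac1{6600J}.\tag{11}$$

This proves (a).

**The instance for (b).** Keep the sigmoid terms and their weights $1/M$, and remove the penalty. For $i=1,\dots,J$, add a group of $q$ samples $\beta_{i,l}v_i$ with loss $\rho z^2/2$. In round $i$, choose $\beta_i\in\mathbb R^q$ to be a unit vector orthogonal to the corresponding part of every back-projection query so far. There are at most $BT<q$ such queries.

The consistency argument is unchanged. The new terms sum to $\frac\rho2\sum_i(v_i^T\theta)^2$, which has the same derivative along each $v_i$ as the removed penalty. Thus (11) still holds. Also $\mathcal C(0)=1$ and $\mathcal C\ge0$.

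Take $L_m=1/M$ for the sigmoid terms, which is valid because $|\tanh''|<1$, and take $L_m=\rho$ for the quadratic terms. The matrix $H=\sum_mL_mx_mx_m^T$ has rank at most $J$. Since $\sum_i(v_i+v_{i+1})(v_i+v_{i+1})^T\preceq4I$,

$$\|H\|\le\frac{10n}{225M}+4\cdot\frac{100\cdot11n}{225M}+\rho=\frac{442\kappa}{225}\le\frac2J .$$

Now replace $\mathcal C(\theta)$ by $\Delta\,\mathcal C(b\theta)$, where $b^2=J\lambda_J/(2\Delta)$. This rescaling is absorbed into the public losses before the algorithm is run, and it preserves the orthogonality of the output to $v_{J-1}$ and $v_J$. The new $H$ has rank at most $J$ and norm at most $\lambda_J$, so the problem lies in $\mathcal P(\lambda,\Delta)$. By (11), the squared gradient norm at the output is at least

$$\frac{\Delta^2b^2}{(6600J)^2}=\frac{\Delta\lambda_J}{2\cdot6600^2J}\ge10^{-8}\frac{\Delta\lambda_J}J .\qquad∎$$

## E Proof of Theorem 3.5

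Let $\Phi(n)=\sum_{i\le n}1/\lambda_i$. Its increments are positive and nondecreasing. By (5) and the definition of $N$, the number $T$ of expansions satisfies

$$\Phi(T)\le8\Delta/\epsilon^2<8\Phi(N+1)\le\Phi(8N+8).$$

Hence $T\le8N+7$, and $4T+2\le32N+30$.

Conversely, suppose a deterministic algorithm always succeeds in $T$ rounds, and put $J=T+2$. Theorem 3.4(b) gives $\Delta/\epsilon^2\le10^8J/\lambda_J$. Each term of $\Phi$ after the $J$th is at least $1/\lambda_J$, so

$$\Phi\big((10^8+1)J\big)>10^8J/\lambda_J\ge\Delta/\epsilon^2 .$$

Therefore $N<(10^8+1)(T+2)$. ∎

## F Proof of Theorem 4.1

Let $A=X^T/\sqrt M$, with singular values $\sigma_j$, so that $\sum_j\sigma_j^2\le1$. Let $P_0$ be the orthogonal projector onto $U_0$, and put $\sigma=\|A(I-P_0)\|$.

For $k\ge2$ and $2k\le\min(p,M)$, Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $k$, states that

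$$\mathbb E\,\sigma\le\Big(1+\sqrt{\tfrac k{k-1}}\Big)\sigma_{k+1}+\frac{\mathrm e\sqrt{2k}}k\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$

The right side is at most $7/\sqrt k$. If $2k>\min(p,M)$, then $\sigma=0$ almost surely. By Markov's inequality, $\sigma\le70/\sqrt k$ with probability at least $9/10$. We work on this event.

Computing $XZ$ and its products with $X^T$ takes $2\lceil2k/B\rceil=O(1+1/(\epsilon\sqrt B))$ rounds. The third derivative of $\mathcal C$ along a unit vector is at most $2$ in absolute value. Each negative-curvature step therefore lowers $\mathcal C$ by at least $\epsilon^{3/2}/2-\epsilon^{3/2}/3$, so the inner loops terminate.

At an expansion, $d$ minimizes $e^THe$ over $g+U$, and this set contains $(I-P_0)g$. Hence $s\le(\sigma^2+\rho)\|g\|^2$. By Lemma 2.1, the number of expansions is at most

$$\frac{8(\sigma^2+\rho)}{\epsilon^2}=O\Big(\frac1{\epsilon\sqrt B}+\frac\rho{\epsilon^2}\Big).$$

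At the output, $\nabla^2\mathcal C=A^T\Gamma A+\rho I$ with $\|\Gamma\|\le1$. Write a unit vector as $e=e_1+e_2$ with $e_1\in U$ and $e_2\perp U$. Then $\|Ae_1\|\le1$ and $\|Ae_2\|\le\sigma\le1$. The final curvature check gives

$$e^T\nabla^2\mathcal C\,e\ge-\sqrt\epsilon-2\sigma-\sigma^2\ge-\sqrt\epsilon-3\sigma\ge-211\sqrt\epsilon .\qquad∎$$

## G Proof of Theorem 4.2

After the initial computation of $A\theta$, each iteration uses at most three products: $A^Ty$, $Ad$ and $A^Tw$. The least-squares variant uses $A^T(Ed)$ in place of the last.

**Rejected steps.** Enlarging $P$ or $Q$ never increases $\|E\|_F$. If $Ed\neq0$, adding $d$ to $\operatorname{range}(P)$ lowers $\|E\|_F^2$ by

$$\frac{\|Ed\|^2}{\|(I-P)d\|^2}\ge\frac{\|Ed\|^2}{\|d\|^2}.$$

The same holds for $w$, $Q$ and $E^T$. Each rejection therefore lowers $\|E\|_F^2$ by more than $s^2$, and there are at most $\tau/s^2$ rejections.

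**Accepted steps.** Take

$$s=(a\epsilon^2/\Delta)^{1/3},\qquad\mu=\tfrac72as,\qquad r=\frac{\epsilon}{20as}.$$

We have $\|E\|\le a$ and $\|\hat A\|\le2a$, so $\|w\|\le2a\|d\|$. Also $E^Ty=0$, because $y\in\operatorname{range}(Q)$. At an accepted step, smoothness of $f$ gives

$$f(z+Ad)-f(z+\hat Ad)\le w^TEd+\tfrac12\|Ed\|^2\le\tfrac52as\|d\|^2 .$$

Together with $S(d)\le S(0)=\mathcal C(\theta)$, this yields

$$\mathcal C(\theta+d)\le\mathcal C(\theta)-as\|d\|^2.\tag{12}$$

Moreover,

$$\nabla\mathcal C(\theta+d)-\nabla S(d)=A^T\big[\nabla f(z+Ad)-\nabla f(z+\hat Ad)\big]+E^Tw-2\mu d .$$

The three terms have norms at most $as\|d\|$, $2as\|d\|$ and $7as\|d\|$. Hence $\operatorname{res}(\theta+d)\le\epsilon/2+10as\|d\|$, which is at most $\epsilon$ when the algorithm returns.

By (12), every other accepted step lowers $\mathcal C$ by at least $\epsilon^2/(400as)$. The total number of iterations is at most

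$$1+\frac\tau{s^2}+\frac{400as\Delta}{\epsilon^2}=1+401\Big(\frac{\tau\Delta}{\epsilon^2}\Big)^{2/3}.$$

**Least squares.** Take $\mu=s^2=\epsilon\sqrt{\tau/\Delta}$ and $r=\epsilon/(6s^2)$. In this variant $P=0$, so $\hat A=QA$ and $E=(I-Q)A$. Since $y=z-b$ lies in $\operatorname{range}(Q)$,

$$f(z+Ad)=f(z+\hat Ad)+\tfrac12\|Ed\|^2\qquad\text{for all }d.\tag{13}$$

We use the inequality $\|Ed\|^2\le\|d\|\,\|E^TEd\|$. A rejection lowers $\|E\|_F^2$ by

$$\frac{\|E^TEd\|^2}{\|Ed\|^2}\ge\frac{\|E^TEd\|}{\|d\|}>s^2 .$$

At an accepted step, $\|Ed\|^2\le s^2\|d\|^2$. Identity (13) and its gradient then give

$$\mathcal C(\theta+d)\le\mathcal C(\theta)-\tfrac12s^2\|d\|^2,\qquad\operatorname{res}(\theta+d)\le\tfrac\epsilon2+3s^2\|d\| .$$

The output has residual at most $\epsilon$, and every other accepted step lowers $\mathcal C$ by at least $\epsilon^2/(72s^2)$. The number of iterations is at most

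$$1+\frac\tau{s^2}+\frac{72s^2\Delta}{\epsilon^2}=1+\frac{73\sqrt{\tau\Delta}}\epsilon .\qquad∎$$
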